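# THE COST OF MULTIPLE OUTPUT SETS: A NEARLY OPTIMAL SELF-ADAPTIVE ALGORITHM FOR SPLIT COMMON FIXED POINT PROBLEMS

Claude

*Autonomous unpublished manuscript*

We determine, up to logarithmic factors, how many operator evaluations a randomized algorithm needs to make all $m$ residuals of a consistent $\varrho$-demicontractive split common fixed point problem at most $\varepsilon$. Let $\kappa=LR/((1-\varrho)\varepsilon)$, where $L$ bounds the norms of the transfer operators and $R$ bounds the initial distance to a solution. Suppose that the quasinonexpansive relaxations of the operators are $(1+\mu)$-Lipschitz, where $0\le\mu\le\infty$. For $m\ge2$, $\kappa\ge9$ and Hilbert spaces of sufficiently large dimension, the worst-case cost is
$$m\kappa^{2/3}+\sqrt m\,\kappa^2+\min\{\mu,1\}^{2/3}m\kappa^2,$$
up to a power of $\ln\kappa$. One explicit algorithm attains this bound without knowing $L$, $R$ or $\mu$.

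Keywords: split common fixed point, multiple output sets, self-adaptive algorithm, demicontractive operator, oracle complexity.

MSC2020: 47H09, 47H10, 47J25, 68Q25.

## 1. Introduction

Let $H,H_1,\dots,H_M$ be real Hilbert spaces and let $A_k:H\to H_k$ be bounded linear operators. Let $T_i:H\to H$ and $S_j^k:H_k\to H_k$ be nonlinear operators. The split feasibility problem [2] and the split common fixed point problem [4] are special cases of the following problem of Reich et al. [12]:
$$\text{find } u\in\bigcap_{i=1}^N\operatorname{Fix}T_i\ \text{ with }\ A_ku\in\bigcap_{j=1}^{L_k}\operatorname{Fix}S_j^k,\quad k=1,\dots,M.\tag{1}$$
We list its $m=N+L_1+\dots+L_M$ constraints as $B_iu\in\operatorname{Fix}S_i$, where each $B_i$ is the identity or one of the $A_k$. We write $\Omega$ for the solution set and put
$$\Gamma(u)=\max_{1\le i\le m}\|B_iu-S_iB_iu\|,\qquad L=\max_{1\le i\le m}\|B_i\|.$$

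Sun, Jin and Yin [13] gave convergent algorithms for (1) with $\varrho$-demicontractive operators that do not use the norms $\|A_k\|$. Their first algorithm, which we call the *greedy method*, computes all $m$ residuals and takes a self-adaptive step, of the kind used in [10], for the largest one. Related selection rules are studied in [3].

Suppose that a solution lies within distance $R$ of the starting point, and set
$$\kappa=\frac{LR}{(1-\varrho)\varepsilon}.$$
With relaxation parameter $(1-\varrho)/2$, inequalities (5) and (7) of [13] show that the greedy method reaches $\Gamma\le\varepsilon$ within $4\kappa^2$ steps. It therefore uses $O(m\kappa^2)$ evaluations. Must every additional constraint cost $\kappa^2$ evaluations? How much of this cost is due to the generality of demicontractive operators, and how much to the unknown norms?

The purpose of this paper is to answer these questions. Let the maps $\varrho I+(1-\varrho)S_i$ be $(1+\mu)$-Lipschitz. The case $\mu=0$ covers nonexpansive and strictly pseudocontractive operators, while $\mu=\infty$ imposes no restriction. Define
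$$\mathcal Q(m,\kappa,\mu)=m\kappa^{2/3}+\sqrt m\,\kappa^2+\min\{\mu,1\}^{2/3}m\kappa^2.\tag{2}$$
Theorem 3.1 gives a randomized algorithm with expected cost $O(\mathcal Q\ln^{2/3}\kappa)$ for $\kappa\ge2$. It needs none of $L$, $R$ and $\mu$. Theorem 3.2 shows that, for $m\ge2$, $\kappa\ge9$ and large dimension, each term of (2) is necessary for all randomized algorithms, the middle one up to a factor $\ln^6\kappa$. In this range there are three consequences.

- For general demicontractive operators, the greedy method is optimal up to a constant.
- For $\mu=0$ and $m\ge\kappa^{8/3}$, the cost per constraint is $\kappa^{2/3}$, up to logarithms.
- Up to logarithms, the cost stays at its nonexpansive level precisely while $\mu\lesssim\max\{\kappa^{-2},m^{-3/4}\}$.

For a single nonexpansive operator, Halpern's iteration [8] uses $O(\kappa)$ evaluations [7, 9], which is optimal among deterministic methods [11]. Thus a constraint in a large family can cost less than it would alone.

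The closest earlier work is that of Carmon, Jambulapati, Jin and Sidford [1], who found the term $m\kappa^{2/3}$ for minimizing a maximum of convex functions. Their methods rely on convex function values, whereas our residuals need not be convex and the operators $I-S_i$ need not be gradients. Our algorithm uses the potential for Halpern's iteration from [7], reweighting of violated constraints in the spirit of Clarkson [6], and the idea of width reduction from [5]. In the lower bounds, hiding coordinates at random is standard (see [15]), and distributing the links of a chain among the constraints comes from [1].

## 2. Preliminaries

Throughout, $c$ and $C$ denote positive absolute constants, and $t_+=\max\{t,0\}$.

**Definition 2.1.** *Let $\varrho\in[0,1)$. An operator $S$ with a fixed point is $\varrho$-demicontractive if*
$$\|Sx-Sy\|^2\le\|x-y\|^2+\varrho\|(x-Sx)-(y-Sy)\|^2$$
*for all $x$ and all $y\in\operatorname{Fix}S$. It is $\varrho$-strictly pseudocontractive if this holds for all $x,y$. For $\varrho=0$, these operators are called quasinonexpansive and nonexpansive, respectively.*

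*For $\mu\in[0,\infty]$, the class $\mathcal K(\varrho,\mu)$ consists of the $\varrho$-demicontractive operators $S$ for which $\bar S=\varrho I+(1-\varrho)S$ is $(1+\mu)$-Lipschitz. No continuity is required when $\mu=\infty$.*

We have $I-\bar S=(1-\varrho)(I-S)$ and
$$\|\bar Sx-\bar Sy\|^2-\|x-y\|^2=(1-\varrho)\big(\|Sx-Sy\|^2-\|x-y\|^2-\varrho\|(x-Sx)-(y-Sy)\|^2\big).$$
Hence $S\mapsto\bar S$ is a bijection from $\mathcal K(\varrho,\mu)$ onto $\mathcal K(0,\mu)$. Replacing $S_i$ by $\bar S_i$ and $\varepsilon$ by $(1-\varrho)\varepsilon$ changes neither the task nor $\kappa$. **We therefore take $\varrho=0$ in all algorithms and proofs.**

**Definition 2.2.** *An evaluation of the $i$-th constraint is one application of each of $B_i$, $S_i$ and $B_i^*$. An algorithm may choose its indices, its query points and its output as arbitrary measurable functions of the earlier answers and a random seed.*

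We shall use the identity
$$\Big\|\frac{x+y}2-z\Big\|^2=\frac12\|x-z\|^2+\frac12\|y-z\|^2-\frac14\|x-y\|^2.\tag{3}$$

**Lemma 2.1** (Kirszbraun–Valentine [14]). *A Lipschitz map from a subset of a Hilbert space into a Hilbert space extends to the whole space with the same Lipschitz constant.*

The next map folds the plane like a sheet of paper. Closing a wedge by a small angle $\theta$ raises a crease whose height is of order $\sqrt\theta$.

**Lemma 2.2.** *For every $s\in(0,1)$ there are $\theta\in(0,s^2]$ and a nonexpansive map $\Phi:\mathbb R^2\to\mathbb R^3$ such that*
$$\Phi(x,0)=(x\cos\theta,x\sin\theta,0),\qquad\Phi(x,x)=(x,x,0)\qquad(x\ge0),$$
*and the third coordinate of $\Phi(x,y)$ is $s\min\{y,(x-y)/\sqrt2\}$.*

*Proof.* Put $\gamma=\sqrt{1-s^2}$ and $\theta=\pi/4-2\arctan(\gamma\tan(\pi/8))$. Then
$$0<\theta\le2(1-\gamma)\tan(\pi/8)\le s^2.$$
Let $\tilde x=(x+y)/\sqrt2$ and $\tilde y=(x-y)/\sqrt2$, and let $O_t$ be the planar rotation by the angle $t$. Define
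$$\Phi(x,y)=\begin{cases}(O_\theta(x,\gamma y),\ sy),&y\le\tilde y,\\ (O_{\pi/4}(\tilde x,-\gamma\tilde y),\ s\tilde y),&y\ge\tilde y.\end{cases}$$
Both formulas are linear isometries. The line $y=\tilde y$ is spanned by $(\cos\frac\pi8,\sin\frac\pi8)$. On this line $x=\tilde x$, and the formulas agree by the choice of $\theta$. Splitting a segment where it crosses the line shows that $\Phi$ is nonexpansive. The remaining assertions follow by substitution. □

## 3. Main results

Let $S_i\in\mathcal K(0,\mu)$ for all $i$, let $u_1\in H$, and fix $z\in\Omega$ with $\|u_1-z\|\le R$. Our algorithm keeps an estimate $\lambda>0$ of $L$. Given $\lambda$, put
$$G_i(x)=\frac{B_ix-S_iB_ix}{2\lambda},\qquad F_i(x)=\frac{B_i^*G_i(x)}{\lambda},\qquad h=\frac{\varepsilon}{64\lambda}.$$
Thus $\Gamma(x)\le\varepsilon$ means that $\|G_i(x)\|\le32h$ for all $i$. By quasinonexpansiveness, for every $q\in H$,
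$$\Omega\subset Z_i(q):=\{x:\langle F_i(q),x-q\rangle+\|G_i(q)\|^2\le0\}.$$
This set is a half-space unless $F_i(q)=0$. In that case $G_i(q)=0$ and $Z_i(q)=H$.

Set $\nu=\mu L^2/\lambda^2$ if $\mu\le1$, and $\nu=\infty$ otherwise. For $\mu\le1$, expanding $\|S_iy-S_iy'\|^2\le(1+3\mu)\|y-y'\|^2$ gives
$$\|G_i(x)-G_i(y)\|^2\le\langle F_i(x)-F_i(y),x-y\rangle+\nu\|x-y\|^2.\tag{4}$$

The procedures below may raise an *alarm*, which stops them at once. An alarm always exhibits a vector $y$ with $\|B_i^*y\|>\lambda\|y\|$, so it can occur only when $\lambda<L$.

The first procedure runs Halpern's iteration on one constraint for as long as the half-spaces it finds justify the work.

**Algorithm 3.1 (probe).** *Let an index $i$, a point $v$, a threshold $t>0$ and an integer $r\ge1$ be given. Set $q_1=v$ and $n=1$.*

1. *Evaluate $f_n=F_i(q_n)$ and $g_n=G_i(q_n)$.*
2. *Raise an alarm if $\|f_n\|>\|g_n\|$, or if $n\ge2$ and $\|f_n-f_{n-1}\|>\|g_n-g_{n-1}\|$.*
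3. *Put $d=\max_{j\le n}\operatorname{dist}(v,Z_i(q_j))$. If $n\ge r\min\{1,2d/t\}$, return $d$ and the projection $v'$ of $v$ onto a set attaining this maximum.*
4. *Otherwise put $q_{n+1}=\big(v+n(q_n-2f_n)\big)/(n+1)$, increase $n$, and go to 1.*

For the analysis, define the $\frac15$-Lipschitz function
$$\ell_i(v)=\frac15\inf_{q\in H}\max\{\|v-q\|,\ r\|F_i(q)\|,\ \|G_i(q)\|\}.$$

**Lemma 3.1.** *A probe uses at most $r$ evaluations. If it raises no alarm, then it uses at most $1+2rd/t$ evaluations, and*
$$\|v'-v\|=d,\qquad\|v'-z\|^2\le\|v-z\|^2-d^2.$$
*If, in addition, $32\nu r^2\le1$, then $\ell_i(v)\le\max\{d,t\}$.*

*Proof.* The cost bounds follow from step 3, and the displayed relations are properties of projections.

For the last assertion, let the probe end at $n$. Put
$$M_j=\max_{k\le j}k\|f_k\|,\qquad e_j=\langle f_j,v-q_j\rangle-(j-1)\|f_j\|^2.$$
The recursion gives $j(v-q_j)=2\sum_{k<j}kf_k$ and
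$$q_{j+1}-q_j=\frac{v-q_j-2jf_j}{j+1}=\frac{v-q_{j+1}}j-2f_j.$$
Consequently $\|v-q_j\|\le2M_j$ and $\|q_{j+1}-q_j\|\le4M_j/(j+1)$. Pair the first expression for $q_{j+1}-q_j$ with $f_j$, and the second with $f_{j+1}$. By (4) and step 2,
$$\frac{e_{j+1}}j-\frac{e_j}{j+1}=\langle f_{j+1}-f_j,q_{j+1}-q_j\rangle-\|f_{j+1}-f_j\|^2\ge-\frac{16\nu M_j^2}{(j+1)^2}.$$
Multiplying by $j(j+1)$ and summing from $e_1=0$, we obtain
$$je_j\ge-16\nu rM_n^2\ge-M_n^2/2\qquad(j\le n).$$
Choose $j\le n$ with $j\|f_j\|=M_n$. Since
$$d\|f_j\|\ge\langle f_j,v-q_j\rangle+\|g_j\|^2\ge e_j+j\|f_j\|^2,$$
we get $dM_n\ge M_n^2/2$, that is, $M_n\le2d$. Hence $\|v-q_n\|\le4d$, and the stopping rule gives
$$r\|f_n\|\le2rd/n\le\max\{2d,t\}.$$
Finally, $\|g_n\|^2\le(d+\|v-q_n\|)\|f_n\|\le5d\|g_n\|$. Taking $q=q_n$ in the definition of $\ell_i$ completes the proof. □

The second procedure either produces a candidate solution by averaging or makes a definite advance toward $\Omega$.

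**Algorithm 3.2 (phase).** *Let a point $u$ and a positive integer $r$ with $r^2\le m$ be given. Put*
$$\Lambda=\ln(3r),\qquad D=(r^2/\Lambda)^{1/3},\qquad P=\lceil16D\Lambda\rceil.$$
*Set $v=u$ and $E=0$, and fill an urn with one ball for each index. Every probe below starts from $v$, replaces $v$ by $v'$, and adds $d^2$ to $E$.*

1. *Begin a block by setting $a=v$. The block consists of the $2m$ probes in steps 2 and 3. Apply steps 4 and 5 after each of them.*
2. *Probe $i=1,\dots,m$ in turn, with $t=(1+D/2)h$.*
3. *Repeat $m$ times: record $v$; draw $i$ from the urn with replacement; independently draw $t$ uniformly from $[h,(1+D)h]$; probe. If $d>t$, add a ball labelled $i$.*
4. *If $\|v-a\|>Dh/4$, reject the block: cancel its remaining probes, discard its records, replace $v$ by $(a+v)/2$, and add $D^2h^2$ to $E$.*
5. *If $E>r^2h^2$ or $\|v-u\|>rh$, end the phase with an **advance** to $(u+v)/2$.*
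6. *A block completed without rejection is accepted. Begin new blocks until $P$ have been accepted.*
7. *Evaluate all constraints at the mean $\bar v$ of the $mP$ retained records. If $\Gamma(\bar v)\le\varepsilon$, report **success**. Otherwise raise an alarm if $\|F_i(\bar v)\|>\|G_i(\bar v)\|$ for some $i$, and report **failure** if there is no such $i$.*

**Lemma 3.2.** *A phase has the following properties.*

(i) *Its expected number of evaluations is at most $C\big(m(r\Lambda)^{2/3}+r^2\sqrt{m\Lambda}\big)$.*

(ii) *An advance decreases the squared distance to $z$ by at least $r^2h^2/128$.*

(iii) *If $32\nu r^2\le1$, the probability of failure is at most $1/4$.*

*Proof.* Dividing all norms by $h$, we may assume $h=1$. Note that
$$r^2/D^2=D\Lambda=(r\Lambda)^{2/3}\ge1,\qquad D\le r.$$

(i) At most $r^2/D^2+1$ blocks are rejected. Thus there are at most $20D\Lambda$ blocks and $40mD\Lambda$ probes. For either kind of probe, the conditional expectation of $t^{-2}$ is at most $1/(1+D)$. Hence $\mathbb E\sum t^{-2}\le40m\Lambda$.

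Over all probes except the last, $\sum d^2\le r^2$. By Lemma 3.1 and the Cauchy–Schwarz inequality, the expected cost is at most
$$40mD\Lambda+2r^2\sqrt{40m\Lambda}+r+m.$$

(ii) Consider a rejected block whose probes contribute $e$ to $E$. By Lemma 3.1 and (3), its final midpoint has squared distance at most $\|a-z\|^2-e/2-D^2/64$ from $z$. It follows that, whenever step 5 is applied,
$$\|v-z\|^2\le\|u-z\|^2-E/64.$$
By (3) again, an advance gains at least $E/128+\|v-u\|^2/4\ge r^2/128$.

(iii) Let $v_1,v_2,\dots$ be all the records, including those later discarded, and put
$$p_{n,i}=\min\{1,(\ell_i(v_n)-1)_+/D\}.$$
This is the probability that the random threshold is less than $\ell_i(v_n)$. For the analysis, let a random probe that raises an alarm also add a ball. Write $w_i$ for the current number of balls labelled $i$, and $\Pi_i$ for the sum of the $p_{n,i}$ so far.

Before any draw we have $E\le r^2\le m$, and each added ball has contributed more than $1$ to $E$. The urn therefore holds at most $2m$ balls. By Lemma 3.1, the next random probe increases $w_i$ with conditional probability at least $w_ip_{n,i}/(2m)$. The conditional expectation of the new value of $1/w_i$ is thus at most
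$$\frac1{w_i}-\frac{p_{n,i}}{2m(w_i+1)}\le\frac1{w_i}\Big(1-\frac{p_{n,i}}{4m}\Big).$$
So $X_i=\exp(\Pi_i/(4m))/w_i$ is a supermartingale starting at $1$.

The number of probes is bounded, and at the end at most $r^2+1$ balls have been added. Consequently, at the end,
$$\mathbb E\sum_i\big(X_i-\mathbf 1_{\{w_i=1\}}\big)\le r^2+1,$$
and every summand is nonnegative. With probability at least $3/4$, all $X_i$ are therefore at most $4r^2+5$. Since $w_i\le r^2+2$ and $(4r^2+5)(r^2+2)\le(3r)^4$, we then have
$$\Pi_i\le16m\Lambda\qquad\text{for every }i.\tag{5}$$

Suppose that (5) holds and the phase fails. Fix $i$. The points of an accepted block lie within $D/2$ of one another. Its probe of $i$ in step 2 therefore has $d\le D/2$, so $\ell_i\le1+D/2$ at the starting point of that probe. By the Lipschitz property, $\ell_i\le1+D$ throughout the block. Thus every retained record satisfies
$$\ell_i(v_n)\le1+Dp_{n,i}\le2r.$$
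By (5) and the choice of $P$, the mean of $\ell_i(v_n)$ over these records is at most $2$.

Choose $q_n$ nearly attaining the infimum in $\ell_i(v_n)$. Up to errors that we let tend to zero, each of $\|v_n-q_n\|$, $r\|F_i(q_n)\|$ and $\|G_i(q_n)\|$ has mean at most $10$. All records lie within $r$ of $u$, so also $\|\bar v-q_n\|\le12r$.

Put $g=\|G_i(\bar v)\|$. As there was no alarm, $\|F_i(\bar v)\|\le g$. The vectors $\bar v-q_n$ and $v_n-q_n$ have the same mean. Averaging (4) over the pairs $(\bar v,q_n)$ therefore gives
$$(g-10)_+^2\le10g+120+144\nu r^2\le10g+125.$$
Hence $g<32$. This holds for every $i$, so the phase succeeded, a contradiction. □

**Algorithm 3.3.** *If $\Gamma(u_1)\le\varepsilon$, return $u_1$. Otherwise take a largest residual $y=B_iu_1-S_iB_iu_1$, and set $\lambda=\|B_i^*y\|/\|y\|$, $u=u_1$ and $r=1$.*

1. *Evaluate all constraints at $u$. If $\Gamma(u)\le\varepsilon$, return $u$.*
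2. *Choose $i$ with the largest residual. Raise an alarm if $\|F_i(u)\|>\|G_i(u)\|$. Otherwise replace $u$ by its projection onto $Z_i(u)$.*
3. *Run a phase from $u$ with parameter $r$. On success, return $\bar v$.*
4. *On an advance, move $u$ to the new point, and double $r$ if $4r^2\le m$. On failure, replace $r$ by $\max\{1,r/2\}$. Go to 1.*

*After any alarm, double $\lambda$, set $r=1$, and go to 1.*

**Remark 3.1.** The projection in step 2 is the greedy step of [13]. All projections in the algorithm are onto single half-spaces, and only sums of records are needed. Thus the algorithm stores a fixed number of vectors and $O(m)$ scalars.

**Theorem 3.1.** *Let $S_i\in\mathcal K(\varrho,\mu)$ for all $i$, where $0\le\mu\le\infty$. Suppose that $\Omega$ has a point within distance $R$ of $u_1$ and that $\kappa\ge2$. Then Algorithm 3.3, applied after the reduction of Section 2, almost surely returns a point with $\Gamma\le\varepsilon$. Its expected number of evaluations is at most*
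$$C(\ln\kappa)^{2/3}\,\mathcal Q(m,\kappa,\mu).$$

*Proof.* Every returned point has been checked, so it suffices to bound the expected cost. The initial residual satisfies $\|y\|^2\le2R\|B_i^*y\|$. Hence $\varepsilon/(2R)\le\lambda\le2L$ throughout. Moreover, $\|u-z\|$ never increases.

Consider an *epoch* during which $\lambda$ is constant. Normalize $h=1$ and put
$$K=R/h=64\kappa\lambda/L\in[32,128\kappa].$$
By Lemma 3.2(ii), an advance requires $r^2\le128K^2$. Thus $r\le23K$, and $\Lambda\le\bar\Lambda:=\ln(69K)\le C\ln\kappa$. By Lemma 3.2(i), one pass through steps 1–4 has conditional expected cost at most $CW(r)$, where
$$W(r)=m(r\bar\Lambda)^{2/3}+r^2\sqrt{m\bar\Lambda}.$$
We have $\frac32W(r)\le W(2r)\le4W(r)$, and $W(r)/r^2$ is decreasing.

Let $r_*$ be the largest of $1,2,4,\dots$ such that
$$r_*\le K,\qquad r_*^2\le m,\qquad32\nu r_*^2\le1.$$
If there is none, let $r_*=1$. During the epoch define
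$$\Psi=W(r_*)+|W(r)-W(r_*)|+1024\,\frac{W(r_*)}{r_*^2}\,\|u-z\|^2,$$
and set $\Psi=0$ when the epoch ends. We claim that each pass decreases $\Psi$ by at least $W(r)/6$ in conditional expectation. Observe first that an advance with $r\ge r_*$ decreases the last term by at least $8W(r)$ and increases the middle term by at most $3W(r)$.

*Case 1: $r<r_*$.* Failure has probability at most $1/4$ and increases $\Psi$ by at most $\frac34W(r)$. Every other outcome decreases it by at least $W(2r)-W(r)\ge\frac12W(r)$. The expected decrease is at least $\frac3{16}W(r)$.

*Case 2: $r>r_*$.* Failure, or the end of the epoch, decreases $\Psi$ by at least $W(r)-W(r/2)\ge W(r)/3$. An advance decreases it by at least $5W(r)$.

*Case 3: $r=r_*>1$.* Failure has probability at most $1/4$ and increases $\Psi$ by at most $\frac34W(r)$. Every other outcome decreases it by at least $W(r)$.

*Case 4: $r=r_*=1$.* If the epoch ends, $\Psi$ decreases by at least $W(1)$. Otherwise the projection in step 2 has length $\|G_i(u)\|^2/\|F_i(u)\|>32$. The last term of $\Psi$ then decreases by more than $1024W(1)$, while the middle term increases by at most $3W(1)$.

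This proves the claim. Since $\Psi\ge0$ and $r_*\le K$, the expected cost of the epoch is at most
$$CK^2\frac{W(r_*)}{r_*^2}\le C\bar\Lambda^{2/3}K^2\big(mr_*^{-4/3}+\sqrt m\big).$$
If $\mu\le1$, the definition of $r_*$ gives $r_*^{-4/3}\le C(K^{-4/3}+m^{-2/3}+\nu^{2/3})$. If $\mu>1$, then $r_*=1$. In either case, substituting the values of $K$ and $\nu$ bounds the cost by
$$C(\lambda/L)^{2/3}(\ln\kappa)^{2/3}\mathcal Q(m,\kappa,\mu).$$
The successive values of $\lambda$ double and never exceed $2L$, so the sum over the epochs is geometric. □

Next we show that Theorem 3.1 can be improved only by logarithmic factors.

**Theorem 3.2.** *Let $m\ge2$, $\kappa\ge9$, $\varrho\in[0,1)$ and $\mu\in[0,\infty]$. Let $\dim H$ be infinite, or sufficiently large in terms of $m,\kappa,\mu$. Consider the instances with $B_i=I$ and $S_i\in\mathcal K(\varrho,\mu)$ that have a solution within distance $R$ of $u_1$. Suppose that a randomized algorithm uses at most $Q$ evaluations and, on each such instance, returns a point with $\Gamma\le\varepsilon$ with probability at least $1/2$. Then*
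$$Q\ge c\Big(m\kappa^{2/3}+\frac{\sqrt m\,\kappa^2}{\ln^6\kappa}+\min\{\mu,1\}^{2/3}m\kappa^2\Big).$$
*This holds even if the algorithm knows all parameters and every $I-S_i$ is demiclosed at zero.*

We may assume $u_1=0$, $R=1$, $\varepsilon=1/\kappa$ and $\mu\le1$. All three terms come from one construction, which we describe first.

**The model operators.** Fix $n\ge1$ and $\alpha>0$. Take $\Phi$ and $\theta$ from Lemma 2.2 with $s=m^{-1/4}$. There are *node* coordinates $x_1,\dots,x_n$. The symbol $x_0$ denotes the constant $\alpha$, and any value assigned to it is discarded.

A *gadget* has a tail $p$ and a head $b$, where $0\le p<b\le n$. It also has a length $l$ and an *owner* in $\{1,\dots,m\}$. It carries one *signal* coordinate $\sigma$ and, for every index $i$, a separate *line* of $l$ coordinates. For the index $i$, it acts on $(x,y)=(x_p,x_b)$ and on the $i$-th line $(w_1,\dots,w_l)$. There are two kinds, and all assignments are simultaneous.

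- A *link* has $p=b-1$ and $l=0$. For its owner,
$$(x,y,\sigma)\leftarrow\Big(\frac{x+y}2,\frac{x+y}2,\frac{x-y}{\sqrt2}\Big).$$
For other indices, $x$ and $y$ are unchanged and $\sigma\leftarrow0$.

- A *bridge* has $l=b-p$. It shifts the line by $w_{j+1}\leftarrow w_j$ for $1\le j<l$. For its owner,
$$(x,w_1,\sigma)\leftarrow\Phi(x,y),\qquad y\leftarrow w_l.$$
For other indices, $y$ is unchanged, $\sigma\leftarrow0$, and
$$(x,w_1)\leftarrow(x\cos\theta+w_l\sin\theta,\ x\sin\theta-w_l\cos\theta).$$

All these maps are nonexpansive. The two versions of a bridge agree when $x\ge0$ and $y=w_l=0$.

Suppose that the gadgets are divided into $k$ *layers*, with no shared nodes within a layer. Suppose also that every integer $f$ satisfies $p\le f<b$ for at most $k$ gadgets. Put
$$Q_0=\lfloor mn/(8k)\rfloor,\qquad a=(2Q_0+2)^{-1/2}.$$
Add a spare coordinate $x_*$ and *clock* coordinates $t_1,\dots,t_{Q_0+1}$. Let $\mathcal I$ be the set of all coordinates.

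For a layer and an index $i$, form the following map of $\mathbb R^{\mathcal I}$. It applies the gadgets of that layer and leaves the other node and line coordinates unchanged. It sets $x_*$ and all other signals to zero. It replaces the clock by $(a,t_1,\dots,t_{Q_0})$. Let $\mathcal T_i$ be the mean of these $k$ maps.

Define $z\ge0$ as follows. Its node coordinates and its owners' lines equal $\alpha$, its other lines equal $\alpha\tan(\theta/2)$, its clock coordinates equal $a$, and the rest vanish. Every $\mathcal T_i$ is nonexpansive and fixes $z$. Furthermore,
$$\|\mathcal T_i\xi-z\|^2\le\|\xi-z\|^2-a^2\quad\text{if the last clock coordinate of }\xi\text{ is zero}.\tag{6}$$
We shall always arrange that
$$\text{the squares of the node and line coordinates of }z\text{ sum to at most }1/2.\tag{7}$$
Then $\|z\|\le1$.

**The operators on $H$.** Take orthonormal vectors $e_1,\dots,e_{n_0}\in H$ and an injection $\pi:\mathcal I\to\{1,\dots,n_0\}$. Identify $\mathbb R^{\mathcal I}$ with a subspace of $H$ by means of $\pi$. Put $\tau=a^2/(4|\mathcal I|+8)$. For $x\in H$, let $\hat x$ be its projection onto the unit ball, and define
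$$\xi_j(x)=(1-\tau)\big(\langle\hat x,e_{\pi(j)}\rangle-\tau\big)_+,\qquad j\in\mathcal I.$$
Let $\mathcal D$ consist of those $x$ for which the last clock coordinate of $\xi(x)$ is zero. Then $z\notin\mathcal D$.

Set $S_i^0x=\mathcal T_i\xi(x)$ on $\mathcal D$, and $S_i^0z=z$. We claim that $S_i^0$ is $(1-\tau)$-Lipschitz. This is clear on $\mathcal D$. For $x\in\mathcal D$, let $\omega_j=\langle\hat x,e_{\pi(j)}\rangle_+$. Then $0\le\omega_j-\xi_j\le2\tau$ and $\|\omega-z\|\le\min\{2,\|x-z\|\}$. By (6),
$$\|S_i^0x-z\|^2\le\|\omega-z\|^2+4\tau|\mathcal I|-a^2=\|\omega-z\|^2-8\tau\le(1-\tau)^2\|x-z\|^2.$$
This proves the claim. Extend $S_i^0$ to $H$ by Lemma 2.1.

Finally, put $\psi(t)=(\min\{t,\alpha-t\})_+$. Define $V:H\to H$ by the simultaneous assignments
$$x_b\leftarrow x_b+\frac\mu4\psi(x_b)\quad(1\le b\le n),\qquad x_*\leftarrow\frac{\sqrt\mu}2\Big(\sum_{b=1}^n\psi(x_b)^2\Big)^{1/2},$$
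leaving all orthogonal directions unchanged. Its squared Lipschitz constant is at most $(1+\mu/4)^2+\mu/4\le1+\mu$. Since $\psi(t)^2\le(\alpha-t)\psi(t)$, we also have $\|Vx-z\|\le\|x-z\|$.

Set $S_1=VS_1^0$, and $S_i=S_i^0$ for $i\ge2$. Each $S_i$ is $(1+\mu)$-Lipschitz and satisfies $\|S_ix-z\|\le(1-\tau)\|x-z\|$. Hence $\operatorname{Fix}S_i=\{z\}$ and $S_i\in\mathcal K(0,\mu)$. Also $\|x-S_ix\|\ge\tau\|x-z\|$, so $I-S_i$ is demiclosed at zero.

**Lemma 3.3.** *Assume (7), and let $n_0$ be sufficiently large. For every randomized algorithm using at most $Q_0$ evaluations, there are owners and an injection $\pi$ such that, with probability greater than $1/2$, its output $x$ satisfies $x\in\mathcal D$ and $\xi_n(x)=0$.*

*Proof.* Choose all owners and $\pi$ independently and uniformly. By averaging, it suffices to obtain probability at least $13/20$ for each deterministic algorithm.

We define a simulated run with a *front* $f$, initially $0$. A gadget is *open* when $p\le f<b$. An index $i$ is *tested* for a gadget at the $(l+1)$-st query with index $i$ made while that gadget is open. If $i$ is the owner, the gadget is *found*. After each query, the front moves to the largest head found so far.

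The following coordinates are called *revealed*:

- $x_*$ and $x_1,\dots,x_f$;
- the signal and all lines of each gadget with $b\le f$;
- for an open gadget, the first $\min\{l,j\}$ coordinates of its $i$-th line, where $j$ counts the queries with index $i$ since it opened;
- the first $j$ clock coordinates after $j$ queries.

For a query $(i,x)$, obtain $\xi^\circ$ from $\xi(x)$ by setting the currently unrevealed coordinates to zero. The simulated answer is $\mathcal T_i\xi^\circ$, followed by $V$ if $i=1$.

This answer is supported on the coordinates revealed after the query. Indeed, a gadget with $p>f$ receives and returns zeros. An open gadget receives $y=0$. If $i$ has not been tested for it, even at this query, then it is a bridge with $w_l=0$. Its two versions then agree and advance the line by one place. If $i$ has been tested and is not the owner, the head and the signal remain zero. If $i$ is tested and is the owner, the whole gadget becomes revealed. The clock advances by one place, and $V$ can add only $x_*$ to the support.

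The simulation thus uses $\pi$ only on revealed coordinates. Given these values and the owners, the remaining values of $\pi$ are uniform among the unused labels. A vector in the unit ball has at most $\tau^{-2}$ coordinates exceeding $\tau$. So the probability that $\xi^\circ\ne\xi(x)$ at some query or at the output is at most
$$\frac{(Q_0+1)|\mathcal I|}{\tau^2(n_0-|\mathcal I|)}\le\frac1{10}$$
for large $n_0$. The last clock coordinate is never revealed. Outside this event, all queries and the output therefore lie in $\mathcal D$, and the simulated run equals the true run.

It remains to bound the front. Fix a gadget $g$, and condition on $\pi$ and on the other owners. Run the simulation with no owner for $g$, and let $i_1,\dots,i_j$ be the distinct indices tested for it, in order. By the preceding discussion, assigning an owner does not affect the run until that owner is tested or $g$ ceases to be open. Thus $g$ is found with conditional probability $j/m$. The conditional expected number of its tests is
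$$\sum_{t=1}^j\frac{m-t+1}m\ge\frac j2.$$
Therefore
$$\mathbb P(g\text{ is found})\le\frac2m\,\mathbb E(\text{number of tests for }g).$$

Finding $g$ advances the front by at most $b-p\le l+1$. Each test takes $l+1$ queries, and at most $k$ gadgets are open at any query. Summing over the gadgets gives
$$\mathbb Ef\le2kQ_0/m\le n/4.$$
Hence $f<n$ with probability at least $3/4$. Subtracting $1/10$ proves the lemma. □

*Proof of Theorem 3.2.* Suppose that $x\in\mathcal D$ satisfies $\xi_n(x)=0$ and $\Gamma(x)\le\varepsilon$. Write $\xi=\xi(x)$ and $\xi_0=\alpha$. Then $\|S_ix-S_jx\|\le2\varepsilon$ for all $i,j$. Let $\sigma_g(\xi)$ be the signal that a gadget $g$ produces for its owner. Comparing the owner with any other index gives
$$|\sigma_g(\xi)|\le2k\varepsilon\qquad\text{for every gadget }g.\tag{8}$$
We make three choices of parameters for which no such $x$ exists. For each choice, Lemma 3.3 then yields $Q>mn/(8k)$.

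*Case 1: the term $m\kappa^{2/3}$.* Use all $n$ links, divided by parity into $k=2$ layers, and no bridges. By (8),
$$|\xi_{b-1}-\xi_b|<6\varepsilon\qquad(1\le b\le n).\tag{9}$$
Take $n=\lfloor(\kappa/9)^{2/3}\rfloor\ge1$ and $\alpha=(2n)^{-1/2}$. Then (7) holds and $\alpha\ge6n\varepsilon$. This contradicts (9), since $\xi_0=\alpha$ and $\xi_n=0$. Hence $Q\ge cm\kappa^{2/3}$.

*Case 2: the term $\mu^{2/3}m\kappa^2$.* Use the same gadgets, with $n=\lfloor\mu^{2/3}\kappa^2/1800\rfloor$. If $n=0$, Case 1 suffices. Otherwise put $\alpha=30\varepsilon\mu^{-1/3}$, so that (7) holds.

By (9), at least $\lfloor\alpha/(12\varepsilon)\rfloor\ge\alpha/(24\varepsilon)$ of the $\xi_b$ lie in $[\alpha/4,3\alpha/4]$. The map $\mathcal T_1$ moves each node coordinate by at most $3\varepsilon$. At each of these nodes we thus have $\psi((\mathcal T_1\xi)_b)\ge\alpha/8$. Comparing the spare coordinates of $S_1x$ and $S_2x$ gives
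$$\frac\mu4\Big(\frac\alpha8\Big)^2\frac\alpha{24\varepsilon}\le4\varepsilon^2.$$
This says that $\mu\alpha^3\le24576\,\varepsilon^3$, whereas $\mu\alpha^3=27000\,\varepsilon^3$. Hence $Q\ge c\mu^{2/3}m\kappa^2$.

*Case 3: the term $\sqrt m\,\kappa^2$.* Let $J\ge1$ be the largest integer with
$$72\cdot2^J(J+2)^5\sqrt m\,\varepsilon^2\le1.\tag{10}$$
If there is none, then $\sqrt m\,\kappa^2\le Cm$, and Case 1 suffices.

Take $n=2^J-1$ and use all links. For each $b\in\{1,\dots,n\}$, add a bridge with head $b$ and tail $p(b)=b-2^j$, where $2^j$ is the largest power of two dividing $b$. Bridges of equal length have disjoint intervals $[p,b]$, so we may take $k=J+2$. Put
$$\eta=3km^{1/4}\varepsilon,\qquad\alpha=2k\eta.$$
The lengths of the bridges sum to $J2^{J-1}$, and $m\tan^2(\theta/2)\le m\theta^2\le1$. The sum in (7) is therefore at most $(J+1)2^J\alpha^2$, which is at most $1/2$ by (10).

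For the links, (8) gives $|\xi_{b-1}-\xi_b|\le\eta$. Hence some node $b$ satisfies $|\xi_b-\alpha/2|\le\eta$. For the bridges, (8) and Lemma 2.2 give
$$\xi_b>\eta\quad\Longrightarrow\quad|\xi_{p(b)}-\xi_b|\le\eta.$$
Start at a node with $|\xi_b-\alpha/2|\le\eta$ and repeatedly pass from $b$ to $p(b)$. Each passage removes one nonzero binary digit, so we reach $0$ in at most $J$ steps. Since $\alpha/2=(J+2)\eta$, induction shows that the implication applies at every step. We obtain
$$\alpha/2=|\xi_0-\alpha/2|\le(J+1)\eta,$$
a contradiction.

Thus $Q>m(2^J-1)/(8(J+2))$. The maximality of $J$ and the bound $J\le2\log_2\kappa$ give $Q\ge c\sqrt m\,\kappa^2/\ln^6\kappa$. Averaging the three lower bounds completes the proof. □

**Corollary 3.1.** *Let $m\ge2$ and $\kappa\ge9$, and let the dimension be sufficiently large. For $\varrho$-demicontractive operators, the greedy method of [13] with relaxation parameter $(1-\varrho)/2$ has the optimal worst-case order $m\kappa^2$ among all randomized algorithms. The same holds on $\mathcal K(\varrho,\mu)$ for each fixed $\mu>0$, with a constant depending on $\mu$.*

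*Proof.* After the reduction to $\varrho=0$, a greedy step is a projection onto $Z_i(u)$ of length at least $\Gamma(u)/(2L)$. At most $4\kappa^2$ steps can therefore have $\Gamma(u)>\varepsilon$. The last term in Theorem 3.2 gives the matching lower bound. □

## 4. Conclusion

For $m\ge2$, $\kappa\ge9$ and large dimension, formula (2) gives the randomized cost of the consistent split common fixed point problem with multiple output sets, up to a power of $\ln\kappa$. It covers the whole range from nonexpansive to arbitrary demicontractive operators, and one self-adaptive algorithm attains it throughout.

The results concern the largest residual, not the distance to the solution set, and they are worst-case bounds in terms of the largest transfer norm. The exact logarithmic factors, and the optimal cost for a prescribed list of unequal norms $\|A_k\|$, are not determined here.
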